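# Monotonicity of Sarda's Bandwidth Selection Criterion for Kernel Distribution Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarda (1993) proposed a leave-one-out criterion for choosing the bandwidth of a kernel distribution function estimator. Altman and Léger (1994) showed that it is asymptotically equivalent to a leave-none-out criterion, and conjectured that both increase with the bandwidth. We prove that, almost surely for large $n$, both are strictly increasing between $n^{-2}(\log n)^4$ and a fixed positive bandwidth, and that the ratio of their derivatives tends to one uniformly on this range. We assume a symmetric kernel of bounded variation with a tail condition, and a bounded density that is Lipschitz and not flat near the compact support of the weight function. Sarda's optimality claim for the mean integrated squared error is therefore false.

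We also find the limits of this behavior. For the quadratic kernel, the probability that monotonicity fails between $1/n$ and the fixed bandwidth has logarithm of exact order $-n^{1/3}$, and the Lipschitz condition cannot be replaced by any Hölder condition of lower order. For this kernel and an interval weight, the leave-one-out minimizer below the fixed bandwidth is asymptotically the smallest spacing, of order $n^{-2}$. For Lipschitz densities and kernels positive near zero, monotonicity extends to every fixed bandwidth for all admissible weights exactly when the density is symmetric and unimodal.

*AMS subject classification:* Primary 62G05; Secondary 62G20, 60E15

*Keywords and phrases:* Cross-validation; distribution function; exponential inequality; kernel smoothing; smallest spacing.

## 1 Introduction

A bandwidth selector is determined by the sample path of its criterion, and the expected value of the criterion may say little about where that path is lowest. In this note we describe the sample paths of the leave-one-out criterion proposed by Sarda (1993) for the kernel distribution function estimator (KDFE). The criterion compares the KDFE with the empirical distribution function (EDF), and Sarda stated that its minimizer is asymptotically optimal.

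Altman and Léger (1994) showed that leaving an observation out makes no asymptotic difference for bandwidths between orders $n^{-a}$ and $n^{-b}$, where $1/4<b\le a<1/2$. They also found that the leave-none-out criterion has an asymptotically positive expected derivative when $nh^2\to\infty$. In their reported simulations with 100 or more observations, both criteria invariably chose the smallest candidate. They were led to conjecture that the criteria themselves are increasing, in conflict with Sarda's result.

Later work mostly developed other selectors, such as the different cross-validation criterion of Bowman, Hall and Prvan (1998) and the plug-in rules of Polansky and Baker (2000) and Tenreiro (2006). Oryshchenko (2016, Appendix B) related Sarda's criterion with unit weight to a Cramér–von Mises statistic, and again found its expectation to be asymptotically increasing. Hjort and Walker (2026) give the pointwise mean, variance and normal limit of the difference between the KDFE and the EDF. None of these results controls the derivative of the criterion at all bandwidths at once, and we know of no proof of the conjecture.

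Section 2 extends the equivalence theorem of Altman and Léger to derivatives and to a much wider range of bandwidths, with an exponential probability bound. The conjecture follows for bandwidths from nearly $n^{-2}$ up to a constant. Section 3 examines the sharpness of the probability bound, the smoothness condition and the two ends of the range. Section 4 is a short discussion, and the proofs are collected in an appendix.

## 2 Equivalence and monotonicity of the two criteria

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and EDF $F_n$. If $K$ is the distribution function of a kernel $k$, the KDFE is
$$\hat F_h(x)=n^{-1}\sum_{j=1}^n K\Big(\frac{x-X_j}{h}\Big).$$
Write $\hat F_{h,-i}$ for the estimator computed without $X_i$. For a weight function $W$, the two criteria are
$$CV(h)=n^{-1}\sum_{i=1}^n[\hat F_{h,-i}(X_i)-F_n(X_i)]^2W(X_i),$$
$$LNO(h)=n^{-1}\sum_{i=1}^n[\hat F_{h}(X_i)-F_n(X_i)]^2W(X_i).$$
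We let $\Gamma$ stand for either one, $\Gamma(0)$ for its limit as $h\downarrow0$, and $\Gamma'$ for its right derivative. Our conditions are the following.

**(B.1)** $W$ is bounded, nonnegative, and zero outside a compact set $\mathcal S$.

**(B.2)** $k$ is a symmetric probability density of bounded variation, and $\int|u|^3\,|dk(u)|<\infty$.

**(B.3)** $F$ has a bounded density $f$ that is Lipschitz on a neighborhood of $\mathcal S$.

**(B.4)** $D_3=\int (f')^2fW>0$.

Every bounded, symmetric, unimodal kernel with finite variance satisfies (B.2), including the uniform, quadratic and normal kernels. Unlike Sarda's conditions, (B.4) allows modes of $f$ in $\mathcal S$. All five simulation designs of Altman and Léger satisfy (B.1)–(B.4).

Let $G=1-K$, let $b_h(x)=E\hat F_h(x)-F(x)$ be the bias, and put
$$B(h)=\int b_h^2W\,dF,\qquad V(h)=E\Big[W(X_1)\,G\Big(\frac{|X_1-X_2|}{h}\Big)^2\Big],\qquad m_n(h)=B(h)+\frac{V(h)}n .$$
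The relevant constants are $A_2=\int u^2k(u)\,du$, $\kappa=2\int_0^\infty G^2$, $D_2=\int f^2W$, $B_3=A_2^2D_3/4$ and $V_2=D_2\int K(1-K)$. Under (B.1)–(B.4), as $h\to0$,
$$V(h)\sim hV'(h)\sim\kappa D_2h,\qquad 4B(h)\sim hB'(h)\sim4B_3h^4. \tag{2.1}$$

The risk is $MISE(h)=E\int(\hat F_h-F)^2W\,dF$. Let $MISE^*(h)$ be this risk minus that of the EDF. As $h\to0$, uniformly in $n$,
$$MISE^*(h)=-V_2h/n+B_3h^4+o(h/n+h^4), \tag{2.2}$$
and the leading terms are minimized at $h_{opt}=(V_2/(4B_3n))^{1/3}$. The leading terms of $m_n$ and $MISE^*$ appear in Altman and Léger (1994). We verify them under the present conditions in the appendix.

The first theorem shows that both criteria follow $m_n$, in value and in slope. Write $\bar h=\min(h,1)$ and $e_n(h)=\bar h/n+\bar h^4$. Throughout, $h_n$ is any sequence with
$$h_n\le 1/n,\qquad n^2h_n/(\log n)^3\to\infty, \tag{2.3}$$
and $r_n=(n^2h_n)^{1/3}$. The choice $h_n=1/n$ gives $r_n=n^{1/3}$.

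**Theorem 1** *Assume (B.1)–(B.3) and (2.3). For each $\eta>0$ there is a $c>0$ such that, for large $n$, with probability at least $1-e^{-cr_n}$, both criteria satisfy*
$$|\Gamma(h)-\Gamma(0)-m_n(h)|+h\,|\Gamma'(h)-m_n'(h)|\le\eta\, e_n(h)\qquad\text{for all }h\ge h_n.$$
*The constant $c$ and the required sample size are uniform over densities that share a bound, a neighborhood and a Lipschitz constant in (B.3).*

**Remark 1** The probabilities $e^{-cr_n}$ are summable, and $\Gamma(0)=O(n^{-2})$ by (5.1) below. Hence
$$\sup_{h\ge \ell_n}\frac{|CV(h)-LNO(h)|}{e_n(h)}\to0\quad a.s.\qquad\text{whenever } n\ell_n\to\infty .$$
Theorem 1 of Altman and Léger is the corresponding statement for their smaller range of bandwidths. It does not require $k$ to be symmetric or of bounded variation. It also has $MISE^*$ in the denominator. We use the order of magnitude $e_n$ instead, because by (2.2) $MISE^*$ has a zero near $4^{1/3}h_{opt}$.

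Control of the slope settles the conjecture.

**Theorem 2** *Assume (B.1)–(B.4) and (2.3). There are constants $h_0>0$ and $c>0$ such that, for large $n$,*
$$P\{CV\text{ and }LNO\text{ are strictly increasing on }[h_n,h_0]\}\ge1-e^{-cr_n}.$$
*Almost surely this event occurs for all large $n$, and*
$$\sup_{h_n\le h\le h_0}\Big|\frac{CV'(h)}{LNO'(h)}-1\Big|\to0\quad a.s.$$

Thus both criteria eventually choose the smallest element of every closed set of candidates in $[h_n,h_0]$, even a set constructed from the data.

**Corollary 1** *Assume (B.1)–(B.4), and let $\hat h$ minimize either criterion over $H_n=[C_1n^{-a},C_2n^{-b}]$, where $0<b<a<2$. Almost surely, $\hat h=C_1n^{-a}$ for all large $n$. If $b<1/3<a$, then*
$$\frac{MISE^*(\hat h)}{\inf_{h\in H_n}MISE^*(h)}\sim\frac{4C_1n^{-a}}{3h_{opt}}\to0\quad a.s.$$

Sarda's theorem, as quoted in Remark 1 of Altman and Léger, asserts that this ratio tends to 1. His conditions and ours both hold for the standard normal density with the quadratic kernel, $W$ the indicator of $[1,2]$, and $1/4<b<1/3<a<1/2$. The assertion is therefore false: the selector recovers a vanishing fraction of the possible gain over the EDF.

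**Remark 2** The function $B$ is continuous and tends to $\int(1/2-F)^2W\,dF>0$ at infinity. If $B(h)>0$ for every $h>0$, Theorem 1 thus bounds $\Gamma(h)-\Gamma(0)$ away from zero on $[h_0,\infty)$, almost surely for large $n$. The upper limit of $H_n$ can then be removed without changing $\hat h$.

## 3 The limits of monotonicity

We begin with the probability bound and the Lipschitz condition. Let $\varphi$ be the characteristic function of $k$. Fix $0<c_1<c_2$, and let $E_n$ be the event that neither criterion is minimized over $[c_1n^{-1/3},c_2n^{-1/3}]$ at the left endpoint.

**Theorem 3** *Assume (B.1)–(B.4), and suppose that $\varphi'(t)>0$ for some $t>0$.*

*(a) There are constants $0<c<C$ such that $\exp(-Cn^{1/3})\le P(E_n)\le\exp(-cn^{1/3})$ for large $n$.*

*(b) There is a bounded density $f^*$, with $f^*-f$ Hölder continuous of every order less than one, under which $\limsup_n P(E_n)=1$.*

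The condition on $\varphi$ holds whenever $\varphi$ takes a negative value, as it does for the quadratic and uniform kernels. For such kernels, part (a) shows that the exponent in Theorem 2 with $h_n=1/n$ has the correct order.

Next we ask when $h_0$ may be arbitrarily large. The answer depends on the shape of the density.

**Theorem 4** *Assume (B.2) with $k(0+)>0$, and let $f$ be Lipschitz on the real line.*

*(a) If $f$ is symmetric about some point and unimodal, then Theorem 2 holds with any finite $h_0$, for every $W$ satisfying (B.1) and (B.4).*

*(b) Otherwise there are such a $W$ and fixed bandwidths $h'<h''$ for which, almost surely, both criteria satisfy $\Gamma(h')>\Gamma(h'')$ for all large $n$.*

Finally we remove the lower limit on the bandwidth.

**Theorem 5** *Assume (B.1)–(B.4), with $W$ the indicator of a compact interval $I$. Suppose that $k$ vanishes outside $[-1,1]$ and is bounded away from zero on compact subsets of $(-1,1)$. Let $\Delta$ be the smallest distance between two observations in $I$, and let $q_n=K^{-1}(1-1/(2n))$. With probability tending to one:*

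*(a) both criteria are constant on $(0,\Delta]$;*

*(b) $LNO$ is strictly increasing on $[\Delta,h_0]$;*

*(c) $CV$ is strictly decreasing on $[\Delta,\Delta/q_n]$ and strictly increasing on $[\Delta/q_n,h_0]$.*

*The minimizer $\hat h$ of $CV$ over $(0,h_0]$ satisfies $P(n^2\hat h>t)\to e^{-D_2t}$ for every $t>0$.*

In this setting, for $\ell_n\to0$, the criteria are strictly increasing on $[\ell_n,h_0]$ with probability tending to one if and only if $n^2\ell_n\to\infty$.

## 4 Discussion

Altman and Léger traced the failure of the criteria to the covariance between the KDFE and the EDF, which reverses the sign of the term of order $h/n$ in the risk. Our results show that sampling variation almost never undoes this reversal. In the setting of Theorem 5, the entire effect of leaving one out is to move the largest minimizer from $\Delta$ to $\Delta/q_n$, where $q_n\to1$.

The constants in our bounds are not explicit, so the theorems do not supply a numerical probability for a sample of size 100. Theorem 3 does not cover the normal kernel, for which the exact order of the failure probability is left open. The conclusions do not concern the criterion of Bowman, Hall and Prvan (1998), which compares $\hat F_{h,-i}$ only with the omitted observation.

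## 5 Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. Through the proof of Theorem 1 they depend only on $k$, $W$ and the bounds in (B.3). Ties among observations have probability zero and are ignored.

**Reduction to counts.** Let
$$S_i(h)=\sum_{j\ne i}\operatorname{sgn}(X_j-X_i)\,G(|X_j-X_i|/h).$$
By symmetry of $k$, $\sum_{j\neq i}K((X_i-X_j)/h)=nF_n(X_i)-1+S_i(h)$. Therefore
$$Q(h)=\sum_iW(X_i)[S_i(h)-\gamma_i]^2 \tag{5.1}$$
equals $n^3LNO(h)$ when $\gamma_i=1/2$, and equals $n(n-1)^2CV(h)$ when $\gamma_i=1-F_n(X_i)$.

For a finite set $\mathcal X$, a fixed function $\gamma$ with values in $[0,1]$, and $s,t\ge0$, define
$$N_x(s)=\#(\mathcal X\cap(x,x+s])-\#(\mathcal X\cap[x-s,x)),$$
$$U_\gamma(s,t)=\sum_{x\in\mathcal X}W(x)[N_x(s)-\gamma(x)]N_x(t).$$
Unless stated otherwise, $\mathcal X$ is the sample. Also put $\Lambda(t)=\sum_iW(X_i)\gamma_iN_{X_i}(t)$.

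Take $k$ to be left continuous on $(0,\infty)$. On $(0,\infty)$ define a measure $\mu$ and a signed measure $\nu$ by
$$\mu[u,\infty)=G(u),\qquad \nu[u,\infty)=uk(u).$$
By (B.2), $(1+s)^2$ is integrable with respect to $\mu$ and $|\nu|$. Since $S_i(h)=\int N_{X_i}(hs)\,\mu(ds)$ and $hS_i'(h)=\int N_{X_i}(ht)\,\nu(dt)$, we have
$$\begin{aligned}Q(h)-Q(0)&=\iint U_0(hs,ht)\,\mu(ds)\mu(dt)-2\int\Lambda(ht)\,\mu(dt),\\ hQ'(h)&=2\iint U_0(hs,ht)\,\mu(ds)\nu(dt)-2\int\Lambda(ht)\,\nu(dt).\end{aligned}\tag{5.2}$$

Let $d_s(x)=F(x+s)+F(x-s)-2F(x)$ and $p_s(x)=F(x+s)-F(x-s)$. By (B.3),
$$|d_s(x)|\le C\bar s^2,\qquad p_s(x)\le C\bar s\qquad(x\in\mathcal S). \tag{5.3}$$
Let $\mathcal P$ be a Poisson process of intensity $nf$. Mecke's formula (Last and Penrose, 2017, Chapter 4) states that $E\sum_{x\in\mathcal P}\psi(x,\mathcal P)=n\int E\psi(x,\mathcal P\cup\{x\})\,dF(x)$. It shows that when $\mathcal X=\mathcal P$ the mean of $U_\gamma(s,t)$ is
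$$u_\gamma(s,t)=\int\big(n^3d_sd_t+n^2p_{s\wedge t}-n^2\gamma d_t\big)W\,dF .$$

We have $b_h=\int d_{hs}\,\mu(ds)$ and $h\,\partial_hb_h=\int d_{ht}\,\nu(dt)$. Similarly,
$$EG(|X_1-x|/h)^2=\iint p_{h(s\wedge t)}(x)\,\mu(ds)\mu(dt),$$
and applying $h\,\partial_h$ replaces $\mu(dt)$ by $2\nu(dt)$. Differentiation under the expectations is justified because $uk(u)$ is bounded. Hence
$$n^3m_n(h)=\iint u_0(hs,ht)\,\mu(ds)\mu(dt),\qquad n^3hm_n'(h)=2\iint u_0(hs,ht)\,\mu(ds)\nu(dt). \tag{5.4}$$

We bound $U_\gamma-u_\gamma$ by Poissonization and blocking, a standard method for functionals of kernel estimators (see Giné, Mason and Zaitsev, 2003). We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If independent variables satisfy $\sum E|Y_j|^q\le q!\,vw^{q-2}/2$ for all integers $q\ge2$, then
$$P\Big\{\Big|\sum(Y_j-EY_j)\Big|>\sqrt{2vz}+wz\Big\}\le2e^{-z}. \tag{5.5}$$
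The same bound holds for the centered sum $\sum_{x\in\mathcal P}\psi(x)-n\int\psi\,dF$ when $|\psi|\le w$ and $n\int\psi^2dF\le v$.

Fix $\varepsilon\in(0,1]$ and put
$$z=\varepsilon^2r_n,\qquad \rho(H)=n^3e_n(H)=n^2\bar H+n^3\bar H^4 .$$
We allow $H=\infty$. By (2.3), $z/\log n\to\infty$. For $H\ge h_n$,
$$z\le\varepsilon^2n^{1/3},\qquad z^3\le\varepsilon^6n^2\bar H,\qquad n^2\bar H^2\le n^{-1/3}\rho(H). \tag{5.6}$$
The meaning of "large $n$" may depend on $\varepsilon$, but $C$ does not.

**Lemma 1** *Let $\mathcal X=\mathcal P$. For large $n$, each $H\ge h_n$ and each finite $s,t\in[0,H]$,*
$$P\{|U_\gamma(s,t)-u_\gamma(s,t)|>C\varepsilon\rho(H)\}\le Cne^{-z}.$$

**Proof:** If $H<1$, cover $\mathcal S$ by $L\le C/\ell$ consecutive intervals $J=[y,y+\ell)$, where $\ell=\max(H,1/n)$, and let $J^+=[y-\ell,y+2\ell)$. If $H\ge1$, take $L=1$ and $J=J^+=\mathbb R$. The intervals fall into at most three classes, within each of which the $J^+$ are disjoint.

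In each of the two cases below we define variables $Y_J$ and $\xi_J\ge0$ that depend only on $\mathcal P\cap J^+$ and satisfy $P(\xi_J>y)\le Ce^{-y}$ and $|Y_J|\le Cn^3\xi_J^3$. In particular $E(\xi_J+2)^{q+4}\le C^qq!$ for $q\ge 2$. We apply (5.5), class by class, to $Y_J'=Y_J1(\xi_J\le z)$. This truncation alters $\sum Y_J$ with probability at most $Cne^{-z}$. It alters the mean by at most $Cn^4e^{-z/2}$, which is less than $\varepsilon\rho(H)$ for large $n$.

*Case 1: $H<1/n$.* Let $Y_J$ be the contribution to $U_\gamma(s,t)$ of the points in $J$. Let $\xi_J=\#(\mathcal P\cap J^+)$, a Poisson variable with bounded mean. Then $|Y_J|\le C\xi_J^3$.

Let $P_J$ count the ordered pairs of distinct points of $\mathcal P\cap J^+$ at distance at most $H$. Then $Y_J=0$ unless $P_J\ge1$, and $EP_J\le CnH$. Two applications of Mecke's formula give $E[P_J\xi_J^{q+4}]=EP_J\,E(\xi_J+2)^{q+4}$. Therefore
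$$E|Y_J'|^q\le C^qz^{2(q-2)}E[P_J\xi_J^{q+4}]\le q!\,C^q\,nH\,z^{2(q-2)}.$$
Since $L\le Cn$, the deviation in (5.5) is at most $C(\sqrt{n^2Hz}+z^3)$. By (5.6) this is at most $C\varepsilon\rho(H)$.

*Case 2: $H\ge1/n$.* Put $\lambda=n\bar H\ge1$ and $\beta=n\bar H^2$. Then $\rho(H)=n\lambda+n\beta^2$, $L\le Cn/\lambda$, and $\mathcal P\cap J^+$ has expected size at most $C\lambda$. Write
$$U_\gamma(s,t)=\sum_{x\in\mathcal P}n^2W(x)d_s(x)d_t(x)+\sum_JY_J,$$
$$Y_J=\sum_{x\in\mathcal P\cap J}W(x)\big\{[N_x(s)-\gamma(x)]N_x(t)-n^2d_s(x)d_t(x)\big\}.$$
By (5.3), the terms of the first sum are bounded by $C\beta^2$. Except with probability $2e^{-z}$, that sum is within $C\beta^2(\sqrt{nz}+z)\le C\varepsilon\rho(H)$ of its mean.

Let $\xi_J$ be the smallest $y\ge1$ for which the count of $\mathcal P$ in every subinterval of $J^+$ is within $C_0\sqrt{y(\lambda+y)}$ of its mean. For a suitable constant $C_0$, Doob's inequality for the exponential martingales of the Poisson process gives $P(\xi_J>y)\le2e^{-y}$ for $y\ge1$.

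There are at most $C(\lambda+\xi_J)$ points in $J$. At each of them, $N_x(s)-\gamma(x)-nd_s(x)$ and $N_x(t)-nd_t(x)$ are at most $C\sqrt{\xi_J(\lambda+\xi_J)}$ in absolute value. Hence
$$|Y_J|\le C\xi_J\,g(\xi_J),\qquad g(y)=\beta(\lambda+y)^{3/2}+(\lambda+y)^2 .$$
The function $g$ is increasing, and $g(y)\le y^2g(1)$ for $y\ge1$. It follows that
$$E|Y_J'|^q\le C^qg(1)^2g(z)^{q-2}E\xi_J^{q+4}\le q!\,C^qg(1)^2g(z)^{q-2}.$$
The deviation in (5.5) is thus at most $C\{g(1)\sqrt{Lz}+zg(z)\}$, which is at most
$$C\big\{\beta\lambda\sqrt{nz}+\lambda^{3/2}\sqrt{nz}+z\beta\lambda^{3/2}+z\lambda^2+\beta z^{5/2}+z^3\big\}.$$

Put $\theta=n^{1/3}\bar H$, so that $\lambda=\theta n^{2/3}$, $\beta=\theta^2n^{1/3}$ and $\rho(H)=n^{5/3}(\theta+\theta^4)$. By (5.6), the first five terms are bounded by $\varepsilon n^{5/3}$ times $\theta^3$, $\theta^{3/2}$, $\theta^{7/2}$, $\theta^2$ and $\theta^2$, respectively. Each of these powers is at most $\theta+\theta^4$. The last term is at most $\varepsilon\rho(H)$, again by (5.6). ∎

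**Lemma 2** *Let $\mathcal X$ be the sample. For large $n$, with probability at least $1-e^{-z/2}$,*
$$|U_\gamma(s,t)-u_\gamma(s,t)|\le C\varepsilon\rho(H)\qquad\text{for all }H\ge h_n\text{ and all finite }s,t\in[0,H].$$

**Proof:** Since $\rho(2H)\le16\rho(H)$, it suffices to treat $H=\infty$ and the $O(\log n)$ values $H=2^jh_n<1$. Fix one such $H$.

Divide $[0,\infty)$ into $n^3$ intervals of equal probability for $|X_1-X_2|$. Let $\mathcal T$ consist of their left endpoints and all the distances $|X_i-X_j|$. Rounding $s$ and $t$ down to $\mathcal T$ leaves $U_\gamma$ unchanged. If $s'$ is the rounded value of $s$, then $|d_s-d_{s'}|\le p_s-p_{s'}$ and $\int(p_s-p_{s'})\,dF\le n^{-3}$. So rounding changes $u_\gamma$ by at most $C$, and we need only consider $s,t\in\mathcal T$.

Label each element of $\mathcal T$ by its endpoint or by its pair of indices. There are at most $4n^6$ pairs of labels, and each determines $(s,t)$ from $j\le4$ observations. Condition on these observations, with $s,t\le H$. The other $n-j$ observations have the law of $\mathcal P$ given $\#\mathcal P=n-j$, an event of probability at least $cn^{-1/2}$. By Lemma 1, the statistic $U_\gamma(s,t)$ computed from them is within $C\varepsilon\rho(H)$ of $u_\gamma(s,t)$, except with probability $Cn^{3/2}e^{-z}$.

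It remains to restore the $j$ observations. Except with probability $Cne^{-z}$, every interval of length $2H$ contains at most $M=C(n\bar H+z)$ observations. To see this, partition the line into at most $n$ intervals of probability $\max(\bar H,1/n)$, the last possibly smaller, and apply Bernstein's inequality to each count. An interval of length $2H$ meets a bounded number of these cells.

Restoring one observation adds a term of size at most $CM^2$ and changes at most $M$ other terms, each by at most $CM$. By (5.6), $M^2\le C\varepsilon\rho(H)$ for large $n$. Summing over labels and values of $H$, the exceptional probability is at most $Cn^8e^{-z}\le e^{-z/2}$. ∎

**Proof of Theorem 1:** Work on the event that the bound of Lemma 2 holds for $\gamma=0$, $\gamma=1/2$ and $\gamma=1-F$, and that $\sup|F_n-F|\le\varepsilon$. The last condition fails with probability at most $2e^{-2n\varepsilon^2}$ (Massart, 1990). So the event has probability at least $1-e^{-z/3}$ for large $n$.

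Let $H\ge h_n$ and $s,t\le H$. By (5.3) and Lemma 2, $U_0(t,t)\le C\rho(H)$. Because the counts are integers,
$$\sum_iW(X_i)|N_{X_i}(t)|\le U_0(t,t). \tag{5.7}$$
For $LNO$ we have $\Lambda(t)=-U_{1/2}(0,t)$. For $CV$, (5.7) gives $|\Lambda(t)+U_{1-F}(0,t)|\le\varepsilon U_0(t,t)$. Also $|u_\gamma(0,t)|\le Cn^2\bar H^2\le Cn^{-1/3}\rho(H)$. For both criteria, therefore,
$$|U_0(s,t)-u_0(s,t)|+|\Lambda(t)|\le C\varepsilon\rho(H). \tag{5.8}$$

We need a second bound to handle the tails of the kernel. Let $h\ge h_n$ and $s,t>0$. We have $U_0(hs,hs)\le C\rho(h(1+s))\le C(1+s)^4\rho(h)$. The Cauchy–Schwarz inequality and (5.3) then give
$$|U_0(hs,ht)|+|u_0(hs,ht)|\le C(1+s)^2(1+t)^2\rho(h). \tag{5.9}$$
With $H=h(1+t)$, (5.7) and the Cauchy–Schwarz inequality also give
$$|\Lambda(ht)|\le C\min\{\rho(H),\sqrt{n\rho(H)}\}\le Cn^2\bar H\le C(1+t)\rho(h).$$
Here we use the first term of the minimum if $\bar H\le n^{-1/3}$, and the second otherwise. Combining these bounds with (5.8) for $H=h(1+s+t)$ yields
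$$|(U_0-u_0)(hs,ht)|+|\Lambda(ht)|\le C\rho(h)\min\{\varepsilon(1+s+t)^4,\ (1+s)^2(1+t)^2\}.$$

By dominated convergence, the integral $\delta(\varepsilon)$ of this minimum with respect to $\mu\times(\mu+|\nu|)$ tends to zero with $\varepsilon$. From (5.2) and (5.4),
$$|Q(h)-Q(0)-n^3m_n(h)|+h|Q'(h)-n^3m_n'(h)|\le C\delta(\varepsilon)\rho(h).$$
For small $\varepsilon$ this proves the result for $LNO$. For $CV$ the normalization differs by a factor $1+O(1/n)$. This adds an error $O(e_n(h)/n)$, since $m_n(h)+h|m_n'(h)|\le Ce_n(h)$ by (5.9). ∎

**Proof of (2.1) and (2.2):** For almost every $x\in\mathcal S$, as $h\to0$,
$$d_{hs}(x)/h^2\to s^2f'(x),\qquad p_{hs}(x)/h\to2sf(x).$$
These ratios are dominated through (5.3). Integration by parts gives
$$\int s^2d\mu=\frac{A_2}2,\quad\int t^2d\nu=A_2,\quad\iint(s\wedge t)\,d\mu\, d\mu=\frac\kappa2,\quad\iint(s\wedge t)\,d\mu\, d\nu=\frac\kappa4 .$$
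So (2.1) follows from the representations preceding (5.4).

For (2.2), put $Y=K((x-X_1)/h)$. Then
$$\operatorname{Var}Y=F(x)(1-F(x))+b_h(x)[1-2F(x)-b_h(x)]-E[Y(1-Y)].$$
On $\mathcal S$ the middle term is $O(h^2)$, and $h^{-1}E[Y(1-Y)]$ tends boundedly to $f(x)\int K(1-K)$. Integrate against $W\,dF/n$ and add $B(h)$. ∎

**Proof of Theorem 2 and Corollary 1:** Condition (B.4) implies $D_2>0$. By (2.1), there are $h_0,c_0>0$ such that
$$hm_n'(h)\ge c_0e_n(h)\qquad\text{for all }n\text{ and }0<h\le h_0. \tag{5.10}$$
Apply Theorem 1 with $\eta<c_0$. On the resulting event, both criteria have positive right derivatives on $[h_n,h_0]$. They are locally Lipschitz, and hence strictly increasing there. Moreover $|CV'/LNO'-1|\le2\eta/(c_0-\eta)$. The Borel–Cantelli lemma gives the almost sure statements.

For the corollary, take $h_n=\min(C_1n^{-a},1/n)$. If $b<1/3<a$, (2.2) gives
$$MISE^*(C_1n^{-a})\sim-V_2C_1n^{-a-1},\qquad\inf_{H_n}MISE^*\sim-\tfrac34V_2h_{opt}/n. \qquad ∎$$

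**Proof of Theorem 3:** The upper bound in (a) is contained in Theorem 2. For the other assertions we construct densities near $f$ under which $E_n$ is likely.

Choose a compact interval $I=[x_0,x_1]$ on which $f$ is bounded away from zero and for which $\int_IW>0$. Choose $0<t_1<t_2\le t_1c_2/c_1$ with $\varphi(t_1)<\varphi(t_2)$, and put $\omega=t_1n^{1/3}/c_1$. Then $t_1/\omega=c_1n^{-1/3}$ and $t_2/\omega\le c_2n^{-1/3}$.

For a constant $M$, let
$$\Psi(x)=M\omega^{-2}[1-\cos\omega(x-x_0)]$$
on the longest subinterval of $I$ that starts at $x_0$ and consists of whole periods, and let $\Psi=0$ elsewhere. The function $\Psi'$ has integral zero, is bounded by $M/\omega$, and has Lipschitz constant $M$. Thus $f_n=f+\Psi'$ is a density for large $n$, and Theorem 1 applies uniformly to the $f_n$.

Under $f_n$ the bias is $b_h(x)+\int[\Psi(x-hu)-\Psi(x)]k(u)\,du$. At $h=t_j/\omega$, the product of this bias and $\omega^2$ is bounded on $\mathcal S$. For almost every $x\in\mathcal S$ it equals
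$$\tfrac12A_2t_j^2f'(x)+M[1-\varphi(t_j)]\,1_I(x)\cos\omega(x-x_0)+o(1).$$
By the Riemann–Lebesgue lemma, the function $B$ computed under $f_n$ satisfies
$$\omega^4B(t_j/\omega)\to B_3t_j^4+\tfrac12M^2[1-\varphi(t_j)]^2\int_IWf .$$

Also $V(h)\le\kappa h\sup W\sup f_n$. So $\limsup\omega^4V(t_j/\omega)/n$ is bounded by a constant that does not depend on $M$. Since $1-\varphi(t_1)>1-\varphi(t_2)\ge0$, we can fix $M$ so that, under $f_n$ and for large $n$,
$$m_n(t_1/\omega)-m_n(t_2/\omega)\ge\omega^{-4}.$$
As $e_n(t_j/\omega)\le C\omega^{-4}$, Theorem 1 gives $P_{f_n}(E_n)\to1$.

The usual change of measure, through the Cauchy–Schwarz inequality, now proves (a):
$$P_{f_n}(E_n)^2\le P_f(E_n)\Big(1+\int_I\frac{(\Psi')^2}{f}\Big)^n\le P_f(E_n)\exp(Cn^{1/3}).$$

For (b) we iterate the construction with the same interval $I$. It used (B.4) only to select $I$. For fixed $\alpha<1$, the norm of $\Psi'$ in $C^\alpha$ (supremum plus Hölder seminorm) is $O(M\omega^{\alpha-1})$, which tends to zero.

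Put $f^{(0)}=f$, $n_0=1$ and $\delta=\frac12\inf_If$. Obtain $f^{(j)}$ by perturbing $f^{(j-1)}$ at a sample size $n_j>n_{j-1}$ so large that
$$P_{f^{(j)}}(E_{n_j})\ge1-2^{-j},\qquad\|f^{(j)}-f^{(j-1)}\|_{C^{j/(j+1)}}\le\delta2^{-j}/n_{j-1}.$$
Each $f^{(j)}$ satisfies (B.3) and is at least $\delta$ on $I$, so the iteration can continue. The uniform limit $f^*$ is a bounded density, and $f^*-f\in C^\alpha$ for every $\alpha<1$. Finally,
$$|P_{f^*}(E_{n_j})-P_{f^{(j)}}(E_{n_j})|\le n_j\int|f^*-f^{(j)}|\le C2^{-j}. \qquad ∎$$

**Proof of Theorem 4:** (a) Take the center of symmetry to be zero. We have
$$\partial_hb_h(x)=\int_0^\infty sk(s)[f(x+hs)-f(x-hs)]\,ds .$$
For $x>0$ the integrand is nonpositive. If also $f'(x)\ne0$, it is negative for small $s$. For $x<0$ the signs are reversed. Since $b_{0+}=0$, it follows that $b_h(x)\,\partial_hb_h(x)\ge0$, with strict inequality wherever $f'(x)\neq0$.

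By (B.4), the continuous function $B'$ is therefore positive on $(0,\infty)$. Since $V'\ge0$, (5.10) holds for every finite $h_0$ with a suitable $c_0$, and the proof of Theorem 2 applies.

(b) By Theorem 1, $\Gamma(h)-\Gamma(0)\to B(h)$ almost surely for each fixed $h$. It thus suffices to suppose that $B$ is nondecreasing for every $W$ satisfying (B.1) and (B.4), and to deduce that $f$ is symmetric and unimodal.

The indicator $W_0$ of a large interval satisfies both conditions. By considering $W+\delta W_0$ with $\delta\downarrow0$, we see that $B$ is nondecreasing for every $W$ satisfying (B.1). Indicators of shrinking intervals then show that $|b_h(x)|$ is nondecreasing in $h$ at every $x$ in the support of $F$.

The smallest median $x_0$ belongs to the support, and $b_h(x_0)\to1/2-F(x_0)=0$ as $h\to\infty$. Hence $b_h(x_0)=0$ for all $h$. Since $|d_t(x_0)|\le C\bar t^2$, Fubini's theorem gives, for $0<\alpha<1$,
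$$0=\int_0^\infty b_h(x_0)h^{-\alpha-1}dh=\int_0^\infty s^\alpha k(s)\,ds\int_0^\infty d_t(x_0)t^{-\alpha-1}dt .$$
The first factor is positive. The second is a Mellin transform, analytic for $0<\operatorname{Re}\alpha<1$, and so it vanishes on that strip. By uniqueness, $d_t(x_0)=0$ for all $t$. That is, $F$ is symmetric about $x_0$.

Now let $x>x_0$ be a point at which $f$ is differentiable. If $f(x)=0$, then $f'(x)=0$. If $f(x)>0$, then $b_h(x)$ is continuous in $h$, has nondecreasing absolute value, and tends to $1/2-F(x)<0$. It is therefore never positive, and letting $h\to0$ gives $f'(x)\le0$. Thus $f$ is nonincreasing to the right of $x_0$. ∎

**Proof of Theorem 5:** We use the following result of Silverman and Brown (1978). Suppose symmetric indicators $\chi_n$ satisfy
$$\tbinom n2E\chi_n(X_1,X_2)\to\tau\in(0,\infty),\qquad n^3E[\chi_n(X_1,X_2)\chi_n(X_1,X_3)]\to0.$$
Then $\sum_{i<j}\chi_n(X_i,X_j)$ is asymptotically Poisson with mean $\tau$.

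Let $\chi_n$ indicate that both points lie in $I$ at distance at most $t/n^2$. Then $\tau=D_2t$, and the second expression is $O(1/n)$. Hence $P(n^2\Delta>t)\to e^{-D_2t}$. Since $q_n\to1$, the limit law for $\hat h$ will follow from (a) and (c).

Take $h_n=n^{-7/4}$. Theorem 2 covers $[h_n,h_0]$, so we consider $h\le h_n$. By Markov's inequality, with probability tending to one:

- no observation has two others within distance $h_n$, since $n^3h_n^2\to0$;
- no observation is within $h_n$ of an endpoint of $I$, since $nh_n\to0$;
- at most $n^{1/3}$ pairs are within distance $h_n$, since $n^2h_n=n^{1/4}$.

Let $\Delta'$ be the second smallest distance between observations in $I$. Of two distinct pairs, the second contains an observation not in the first. Conditioning on all the other observations and summing over the two pairs gives
$$P\{\Delta\le T/n^2,\ \Delta'\le(1+\delta)\Delta\}\le C\delta T^2 .$$
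Choose $T$ large and then $\delta$ small. Outside an event of arbitrarily small limiting probability, we may then also assume that
$$\Delta\ge\delta n^{-2},\qquad(1+\delta)\Delta<\min(\Delta',h_n).$$

Under these conditions, a pair $X_i<X_j$ within distance $h_n$ has consecutive ranks and lies wholly inside or wholly outside $I$. It satisfies $S_i(h)=-S_j(h)=G(u_{ij})$, where $u_{ij}=(X_j-X_i)/h$. All other $S_i(h)$ vanish. Summing over such pairs in $I$, (5.1) becomes
$$Q(h)-Q(0)=2\sum G(u_{ij})[G(u_{ij})-\zeta],\qquad hQ'(h)=2\sum[2G(u_{ij})-\zeta]\,u_{ij}k(u_{ij}),$$
where $\zeta=\gamma_i-\gamma_j$ is $0$ for $LNO$ and $1/n$ for $CV$. This proves (a) and (b).

For (c), only the closest pair contributes when $h\le(1+\delta)\Delta$. As $h$ increases from $\Delta$, $G(\Delta/h)$ increases strictly from zero. The function $G(G-1/n)$ is minimized at $G=1/(2n)$, which corresponds to $h=\Delta/q_n$. For large $n$ this bandwidth is less than $(1+\delta)\Delta$.

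When $(1+\delta)\Delta\le h\le h_n$, the closest pair has $\delta n^{-1/4}\le u_{ij}\le(1+\delta)^{-1}$. It therefore contributes at least $cn^{-1/4}$ to $hQ'(h)$, with $c$ depending on $\delta$. Each other pair contributes at least $-C/n$. Hence $hQ'(h)\ge cn^{-1/4}-Cn^{-2/3}>0$ for large $n$. ∎
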